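\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\vph}{\varphi}
\newcommand{\fresh}{\mathbin{\#}}
\newcommand{\ep}{\mathbin{\varepsilon}}
\newcommand{\ax}[1]{\texttt{ax-#1}}
\newcommand{\zfc}{\textsf{ZFC}}
\newcommand{\hod}{\textsf{V=HOD}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\conv}{^{\smile}}
\newcommand{\comp}{\mathbin{;}}

\begin{document}

\mainmatter

\title{Counting Dummy Variables in Metamath's Set Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
A Metamath proof may use dummy variables, which do not occur in the statement being proved, and Carneiro's models provide for an unlimited supply of them. We determine how many are needed in the class-free \zfc{} core of \texttt{set.mm}, with its 2016 axioms. If a theorem contains a set variable, and its largest group of pairwise distinct set variables has size $m$, then $\max(2,7-m)\le6$ dummy variables suffice. If \zfc{} is consistent, this bound is exact for every pattern of distinctness conditions on three or more set variables. The need for a second dummy variable comes from a failure of definable choice: after adding \hod, one suffices for theorems with at least six set variables, all pairwise distinct. With class notation, six still suffice for every theorem containing a set variable.
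\end{abstract}

\section{Introduction}\label{sec:intro}

A theorem of the Metamath database \texttt{set.mm} \cite{metamath} is a scheme. Its wff variables may depend on all of its set variables, and two set variables may stand for the same object variable unless a distinct variable condition forbids it. A proof therefore often needs working space, in the form of \emph{dummy variables}, which are absent from the statement and are declared distinct from everything else.

Carneiro's definition of a model \cite{carneiro} has a clause for exactly this purpose. A model carries a freshness relation $\fresh$, and every finite set of elements must admit a fresh element of each variable type. In the soundness proof this clause is used once for each dummy variable, and nowhere else. How often is it really needed? Is there a fixed number of dummy variables that serves for all the theorems of set theory, however many variables their statements contain?

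We answer this for the axioms treated in \cite{carneiro}, with defined symbols regarded as abbreviations. Suppose that a class-free theorem has $m\ge1$ set variables in its largest pairwise distinct group. Then it has a proof with
\[\max(2,\,7-m)\]
dummy variables. Hypotheses and arbitrary distinctness conditions are allowed. Assuming that \zfc{} is consistent, the bound is attained for every graph of distinctness conditions on at least three set variables.

The number $7$ counts the variables in Metamath's axiom of choice. The number $2$ has a set-theoretic explanation. One would expect a single extra variable to be enough, since it can hold a code for the tuple of all the others. But a second is needed to prove that the truth of a formula is determined by that code. We show that the pigeonhole principle for three colors and two objects cannot be proved with one dummy variable, using a model of \zfc{} containing pairs whose members are indiscernible. Such pairs are excluded by \hod. With that axiom added, one dummy variable suffices whenever the set variables of the statement are pairwise distinct and number at least six.

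\subsection{Pairing and finitely many variables}\label{sec:history}
Megill \cite{megill} proved that his predicate calculus is complete for schemes without hypotheses when dummy variables are unrestricted; see \cite{jubin} for a recent account. In pure first-order logic there is no bound on the number of extra variables a proof requires, by work going back to Monk \cite{monk}. Hirsch, Hodkinson and Maddux \cite{hhm} found, for each $k\ge3$, a three-variable sentence provable with $k+1$ variables but not with $k$.

Tarski and Givant \cite{tg} showed how pairing removes this obstacle for sentences about binary relations. N\'emeti, and then Andr\'eka and N\'emeti \cite{an}, translated set theory into very weak three-variable calculi, and related representation theorems appear in \cite{sagi}. Our question does not permit a translation. The axioms are fixed, and the scheme must be proved as written, with wff variables that may occupy every available set variable. To our knowledge, neither the exact count nor its dependence on definable choice was known.

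We borrow several tools. The upper bound uses Tarski's representation theorem for relation algebras with pairing. The lower bound adapts the splitting method of Henkin \cite{hmt} and Andr\'eka \cite{andreka} so that it preserves the replacement scheme. The indiscernible pairs are those of Cohen's second model \cite{jech}; compare \cite{fgh}. The argument for \hod{} follows the Henkin--Tarski method of representing an algebra on its definable individuals \cite{hmt}.

Section~\ref{sec:def} fixes the formal system and its models. In Section~\ref{sec:upper} we build a countermodel for any statement that has no proof within the bound. Section~\ref{sec:ex} gives the examples that attain the bound, and Section~\ref{sec:app} treats \hod{} and classes.

\section{Formal definition}\label{sec:def}
\subsection{\texttt{set.mm} recap}\label{sec:recap}
We use the notions of statement and theorem from \cite[Sect.~2.1]{carneiro}, and the axiom labels of that paper. The \emph{core} of \texttt{set.mm} has infinitely many set variables and wff variables. Formulas are built from wff variables, $x=y$ and $x\in y$ by $\lnot$, $\to$ and $\forall x$. The axioms are the classical propositional axioms \ax1, \ax2, \ax3, the rules \ax{mp} (modus ponens) and \ax{gen} (from $\vph$ infer $\forall x\vph$), and the following.
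\begin{itemize}
\item \ax5: $\forall x(\vph\to\psi)\to(\forall x\vph\to\forall x\psi)$
\item \ax6: $\lnot\forall x\vph\to\forall x\lnot\forall x\vph$
\item \ax7: $\forall x\forall y\vph\to\forall y\forall x\vph$
\item \ax8: $x=y\to(x=z\to y=z)$
\item \ax9: $\lnot\forall x\lnot x=y$
\item \ax{11}: $x=y\to(\forall y\vph\to\forall x(x=y\to\vph))$
\item \ax{12}: $\lnot x=y\to(y=z\to\forall x\,y=z)$
\item \ax{13}: $x=y\to(x\in z\to y\in z)$
\item \ax{14}: $x=y\to(z\in x\to z\in y)$
\item \ax{17}: $\vph\to\forall x\vph$, with $x,\vph$ distinct
\item \ax{ext}: $\forall z(z\in x\leftrightarrow z\in y)\to x=y$
\item \ax{rep}: $\forall w\exists y\forall z(\forall y\vph\to z=y)\to\exists y\forall z(z\in y\leftrightarrow\exists w(w\in x\land\forall y\vph))$
\item \ax{pow}: $\exists y\forall z(\forall w(w\in z\to w\in x)\to z\in y)$
\item \ax{un}: $\exists y\forall z(\exists w(z\in w\land w\in x)\to z\in y)$
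\item \ax{reg}: $\exists y\,y\in x\to\exists y(y\in x\land\forall z(z\in y\to\lnot z\in x))$
\item \ax{inf}: $\exists y(x\in y\land\forall z(z\in y\to\exists w(z\in w\land w\in y)))$
\item \ax{ac}: $\exists y\forall z\forall w(z\in w\land w\in x\to{}$\\
\hspace*{4em}$\exists v\forall u(\exists t(u\in w\land w\in t\land u\in t\land t\in y)\leftrightarrow u=v))$
\end{itemize}
In each of the last seven, which axiomatize \zfc, the set variables are required to be pairwise distinct.

\subsection{Dummy variables}\label{sec:dummy}
Let $S=\ang{D,H,A}$ be a statement, with distinctness conditions $D$, hypotheses $H$ and conclusion $A$. We assume that the hypotheses and conclusion assert formulas, and omit their typecode $\vdash$.
\begin{enumerate}
\item A \emph{dummy variable} is a variable that does not occur in $S$.
\item $D^+$ consists of $D$ and all two-element sets of variables that contain a dummy variable. A \emph{proof} of $S$ is a derivation of $A$ from $H$ relative to $D^+$. Thus $S$ is a theorem iff it has a proof.
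\item Set variables $x,y$ are \emph{adjacent} if $\{x,y\}\in D^+$. A \emph{clique} is a set of pairwise adjacent set variables.
\item The \emph{graph} of $S$ is the adjacency graph on the set variables of $S$, and $m(S)$ is the size of its largest clique.
\item For a theorem $S$, $\delta(S)$ is the least number of dummy set variables in a proof of $S$.
\end{enumerate}
Our upper bounds use no dummy variables of other types, and our lower bounds allow any number of them.

\subsection{First-order models}\label{sec:models}
\begin{definition}
A \emph{\zfc{} structure} is a first-order structure $\M=\ang{M,\ep,\dots}$ that satisfies the last seven axioms, with $\vph$ ranging over all formulas in the language of $\M$.
\end{definition}

Such a structure gives a model of the core as in \cite[Sect.~3.3]{carneiro}. A valuation $\mu$ sends set variables to an infinite set $V$ of object variables, and wff variables to definable predicates of assignments $f:V\to M$. The connectives and quantifiers have their usual meaning, and an assertion holds when its predicate is constantly true. Two object variables are fresh when they differ, a variable is fresh for a predicate that does not depend on it, and any two predicates are fresh. Each axiom then becomes a first-order validity, a sound rule, or an axiom of $\M$.

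We have made one change. In \cite{carneiro} every predicate depending on finitely many variables is admitted, which makes \ax{rep} a second-order axiom. Admitting only definable predicates avoids this.

A statement $\ang{D,H,A}$ is \emph{valid} if, in all these models, $A$ holds under every valuation that respects $D$ and makes $H$ hold. By soundness \cite[Theorem~1]{carneiro}, every theorem is valid.

\section{Models from unprovable statements}\label{sec:upper}
Fix a statement $S=\ang{D,H,A}$ whose set variables form a nonempty set $X$. Let $Z$ be a nonempty finite set of dummy set variables, and put $Y=X\cup Z$. The lemmas of this section assume:
\begin{itemize}
\item[(a)] there is a clique $C$ with $Z\subseteq C\subseteq Y$ and $|C|\ge7$;
\item[(b)] $|Z|\ge2$, or $Y$ is a clique;
\item[(c)] $S$ has no proof all of whose dummy variables lie in $Z$.
\end{itemize}
Metamath formulas will use only the variables of $S$ and $Z$. We write $\vdash\theta$ if $\theta$ is derivable from $H$ relative to $D^+$ using such formulas.

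\subsection{The algebra of formulas}
Even $\forall x\vph\to\vph$ is not an axiom, and its usual proof takes a dummy variable. So some care is needed with formulas in which all of $Y$ occurs.

\begin{lemma}\label{lem:alg}
There are a Boolean algebra $\B$ with commuting {\rm S5} operators $\forall_x$ for $x\in Y$, and a surjection $\theta\mapsto[\theta]$ from formulas to $\B$ respecting connectives and quantifiers, with the following properties. Derivable formulas have value $1$, $[A]\ne1$, and only $0$ and $1$ are fixed by all the $\forall_x$. Moreover, equality is derivably reflexive, symmetric and transitive.
\end{lemma}
\begin{proof}
Each $\forall x$ is a normal modality by \ax5 and \ax{gen}. If $y$ is distinct from every variable of $\theta$ and $\vdash y=x\to\theta$, then $\vdash\theta$. Indeed $\lnot\theta$ implies $\forall y\lnot\theta$ by \ax{17}, hence $\forall y\lnot y=x$, contrary to \ax9. Taking $y$ adjacent to $x$, and using $y=x\to x=x$ from \ax8, we get $\vdash x=x$. Symmetry and transitivity now follow from \ax8.

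Fix $z\in Z$. If $z$ does not occur in $\theta$, then $\vdash\forall x\theta\to\theta$ for every $x\in Y$. When $x$ is $z$, this holds because $\lnot\theta$ implies $\forall z\lnot\theta$, which is inconsistent with $\forall z\theta$ by \ax9. Otherwise $z=x$ and $\lnot\theta$ imply $\forall x(x=z\to\lnot\theta)$ by \ax{17} and \ax{11}, which is inconsistent with $\forall x\theta$ by \ax9. The assumption $z=x$ is then removed as above.

Let $\Box$ be the string of all quantifiers $\forall x$, $x\in Y$, with $\forall z$ first, and let $L=\{\theta\mid{\vdash\Box\theta}\}$. Then $L$ contains the derivable formulas and is closed under modus ponens and, by \ax7, generalization. It also contains every $\forall x\theta\to\theta$. For this, note that $\forall x(\forall x\theta\to\theta)$ follows both from $\forall x\theta$ and, by \ax6, from $\lnot\forall x\theta$; then use \ax{gen} and \ax7. So the formulas modulo equivalence in $L$ form a Boolean algebra with commuting S5 operators.

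By the second paragraph, $\vdash\Box A$ would give $\vdash A$, so $A\notin L$. Among the elements fixed by all the operators, choose an ultrafilter containing $\lnot\Box A$. The quotient by the filter it generates is the required algebra.
\qed\end{proof}

We write meets in $\B$ as products, and put $\exists_x=\lnot\forall_x\lnot$, $d_{xy}=[x=y]$ and $e_{xy}=[x\in y]$. We say that $x$ is \emph{fresh} for $a$, written $x\fresh a$, if $\forall_xa=a$. The elements for which $x$ is fresh are closed under all the operations, and $x\fresh a$ implies $\exists_x(ab)=a\cdot\exists_xb$. Since $\exists_xd_{xy}=1$,
\begin{equation}\label{eq:elim}
\text{if } x\fresh a,\ x\fresh b\text{ and }d_{xy}a\le b,\text{ then }a\le b.
\end{equation}

\subsection{Variables that may coincide}
Write $x\approx y$ if $d_{xy}=1$. The next lemma says that $\B$ becomes a cylindric algebra once equivalent variables are identified. Its ingredients are familiar from the derivations of Megill and Lammen in \texttt{set.mm}; we must check that they can be carried out within $Y$.

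\begin{lemma}\label{lem:ca}\leavevmode
\begin{enumerate}
\item If $x\approx y$, then $\forall_x=\forall_y$.
\item Adjacent variables are inequivalent.
\item If $v\not\approx x$ and $v\not\approx y$, then $v\fresh d_{xy}$ and $v\fresh e_{xy}$.
\item If $x\not\approx y$, then $d_{xy}\cdot\exists_x(d_{xy}a)=d_{xy}a$ for all $a\in\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $t_{xy}=\forall_xd_{xy}$. From \ax{11} we have
\begin{equation}\label{eq:swap}
t_{xy}\cdot\forall_ya\le\forall_xa,
\end{equation}
which proves part 1.

\emph{Part 2.} If $\{x,y,v\}$ is a three-element clique, then
\[t_{xy}=t_{xy}\cdot\exists_xd_{xv}\le\exists_xd_{vy}=d_{vy},\]
and hence also $t_{xy}\le d_{vx}$. As $v\fresh t_{xy}$, this gives $t_{xy}\le t_{vy}$ and $t_{xy}\le t_{vx}$. By symmetry, the six elements $t$ belonging to the triangle are equal. By (b), any two edges are linked by a chain of triangles, so $t_{xy}$ has one value $t$ on all edges. Every variable lies on an edge, so every variable is fresh for $t$, and $t\in\{0,1\}$.

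Suppose $t=1$. Then all $e_{xy}$ with $x,y\in C$ equal one element $e$, for which all variables of $C$ are fresh. Now \ax{pow} says $e=1$, while \ax{reg} says $e\le e\cdot(e\to\lnot e)=0$. Hence $t=0$.

\emph{Part 3.} We first show that for $x\ne y$ and $z\in Z\setminus\{x,y\}$,
\begin{equation}\label{eq:dummy}
\lnot t_{xy}\cdot d_{yz}\le\forall_xd_{yz}.
\end{equation}
If $x,y$ are adjacent this follows from \ax{17}. Otherwise $x,y\in X$, and by (b) there is $z'\in Z\setminus\{z\}$. By \ax{12},
\[\lnot d_{xy}\cdot d_{yz'}\cdot\exists_xd_{yz}\le\exists_x(d_{yz'}d_{yz})\le\exists_xd_{zz'}=d_{zz'}.\]
So the left side is below $d_{yz}$, and \eqref{eq:elim} gives $\lnot d_{xy}\cdot\exists_xd_{yz}\le d_{yz}$. By \ax{12} again, $\lnot d_{xy}\le(\exists_xd_{yz}\to\forall_xd_{yz})$. Applying $\exists_x$ proves \eqref{eq:dummy}.

Next, for all $v,x,y$,
\begin{equation}\label{eq:geneq}
\lnot t_{vx}\cdot\lnot t_{vy}\cdot d_{xy}\le\forall_vd_{xy}.
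\end{equation}
This is trivial if two of the variables are the same, and follows from \eqref{eq:dummy} if $x$ or $y$ is in $Z$. If $v\in Z$, use \ax{17}. If all three are in $X$, take $z\in Z$. By \eqref{eq:dummy}, the left side multiplied by $d_{xz}$ is below $\forall_v(d_{xz}d_{yz})\le\forall_vd_{xy}$, and \eqref{eq:elim} applies.

Now let $x\ne y$ be nonadjacent and $z\in Z$. By \eqref{eq:dummy} and \eqref{eq:swap},
\[t_{xy}\cdot\lnot t_{yx}\cdot d_{xz}\le t_{xy}\cdot\forall_yd_{xz}\le t_{xz}=0.\]
So $t_{xy}=t_{yx}$, by \eqref{eq:elim} and symmetry. For any $v$, \eqref{eq:swap} then shows that $t_{vx}t_{xy}$ and $t_{vy}t_{xy}$ are below $\forall_vd_{xy}$. Together with \eqref{eq:geneq}, this gives $t_{xy}\le\forall_vd_{xy}$. Applying $\forall_x$, we get $v\fresh t_{xy}$. Thus $t_{xy}\in\{0,1\}$ in all cases, and $t_{xy}=0$ whenever $x\not\approx y$. The assertion about $d_{xy}$ now follows from \eqref{eq:geneq}.

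For $e_{xy}$, \ax{17} applies if $v$ is adjacent to both $x$ and $y$. Otherwise $v\in X$ and $|Z|\ge2$. The identities
\[e_{xy}=\exists_z(d_{zx}e_{zy})=\exists_z(d_{zy}e_{xz})\qquad(z\in Z\setminus\{x,y\})\]
let us replace the arguments by dummy variables one at a time, after which \ax{17} applies.

\emph{Part 4.} It suffices to show that every $a$ is \emph{good}, meaning that $d_{xy}a=d_{xy}b$ for some $b$ with $x\fresh b$. The good elements form a Boolean subalgebra. An element $a$ is good if $x\fresh a$, and also if $y\fresh a$, since then $b=\forall_x(d_{xy}\to a)$ works by \ax{11}. If $a$ is good, so is $\exists_va$: use part 1 when $v\approx x$ or $v\approx y$, and $v\fresh d_{xy}$ otherwise. The elements $d_{vw}$ and $e_{vw}$ are good, as we see by replacing each argument equivalent to $x$ with $y$.

It remains to consider $a=[\vph]$ for a wff variable $\vph$. All dummy variables are fresh for $a$, so we may assume $x,y\in X$. Take $z\in Z$ and $b=\forall_x(d_{xz}\to a)$, so that $d_{xz}b=d_{xz}a$. Then $x\fresh\exists_z(d_{zy}b)$, and
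\[d_{xy}\cdot\exists_z(d_{zy}b)=\exists_z(d_{xy}d_{xz}b)=\exists_z(d_{xy}d_{xz}a)=d_{xy}a.\]
So all the generators are good.
\qed\end{proof}

Choose a set $I\supseteq C$ of representatives for $\approx$. From now on we work with the variables of $I$.

\subsection{Relations and pairs}\label{sec:pairs}
\begin{definition}
A \emph{$k$-ary relation} of $\B$ is a map $r:I^k\to\B$ such that
\begin{itemize}
\item $v\fresh r(\bar u)$ whenever $v\in I$ is not in $\bar u$, and
\item $d_{u_iv}\cdot r(\bar u)\le r(\bar u')$, where $\bar u'$ is $\bar u$ with its $i$th entry replaced by $v$.
\end{itemize}
\end{definition}

Thus $d$ and $e$ are binary relations. If all variables except $u$ are fresh for $b$, then $b=a(u)$ for a unary relation $a$: put $a(x)=\exists_u(d_{ux}b)$ for $x\ne u$, and use Lemma~\ref{lem:ca}(4).

Relations are closed under Boolean operations and under permuting, identifying and adding arguments. If $r$ is $(k+1)$-ary with $k\le5$, put $(\exists r)(\bar u)=\exists_vr(\bar u,v)$ for some $v$ not in $\bar u$. Another choice $v'$ gives the same element, because both are equal to $\exists_v\exists_{v'}(d_{vv'}r(\bar u,v))$. Since $|I|\ge7$, one $v$ can serve for both $\bar u$ and $\bar u'$, so $\exists r$ is a relation.

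Call a first-order formula \emph{narrow} if each subformula has at most five free variables. A narrow formula built from relations therefore defines a relation, independently of the names of its bound variables. For a narrow formula in $=$ and $\in$, written with variables of $I$, this agrees with $[\theta]$. We have two quantifier rules:
\begin{itemize}
\item $r(\bar u,w)\le(\exists r)(\bar u)$ for every $w\in I$, by \eqref{eq:elim};
\item if $a\cdot r(\bar u,v)\le b$, where $v$ is not in $\bar u$ and is fresh for $a$ and $b$, then $a\cdot(\exists r)(\bar u)\le b$.
\end{itemize}
With Boolean algebra and the equality laws, these are the rules of natural deduction, the members of $I$ serving as names for objects. So \emph{an argument that uses narrow formulas, and names at most seven objects at any one time, is valid in $\B$}.

\begin{lemma}\label{lem:pair}
There are binary relations $p,q$ for which the following hold in $\B$: $p$ and $q$ are partial functions, and $\forall a\forall b\exists t(p(t,a)\land q(t,b))$.
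\end{lemma}
\begin{proof}
Applying \ax{rep} to a false formula gives an empty set $o$. By \ax{pow} there is $b$ with $o\in b$, and then there is $s$ containing all subsets of $b$. So some set $s$ has both an empty and a nonempty member. Given any $a,b$, apply \ax{rep} to this $s$ and the formula
\[(w\text{ is empty}\land z=a)\lor(w\text{ is nonempty}\land z=b).\]
This instance is narrow, and yields a set $c$ whose members are exactly $a$ and $b$. The verification names $a,b,s,c,z,w$. Now define
\begin{align*}
p(t,a)&:\quad\forall u(\forall c(c\in t\to u\in c)\leftrightarrow u=a),\\
q(t,b)&:\quad\exists a\bigl(p(t,a)\land\forall u(\exists c(c\in t\land u\in c)\leftrightarrow u=a\lor u=b)\bigr).
\end{align*}
Clearly $p$ is functional. If $q(t,b)$ and $q(t,b')$, their witnesses have a common value $a$. Then $b=a\lor b=b'$ and $b'=a\lor b'=b$, so $b=b'$. This names five objects. Finally, given $a,b$, take $c_1=\{a\}$, $c_2=\{a,b\}$ and $t=\{c_1,c_2\}$. Checking $p(t,a)$ and $q(t,b)$ names only two more objects, $u$ and $c$.
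\qed\end{proof}

The binary relations form a relation algebra $\mathfrak R$, with identity $d$, converse $r\conv$ and composition $r\comp s$, since each axiom of relation algebras is proved by naming at most four objects. If $r\ne0$, the sentence $\exists u\exists v\,r(u,v)$ has a nonzero value fixed by all operators. So $1\comp r\comp1=1$, and $\mathfrak R$ is simple.

We now use Tarski's theorem \cite[Sect.~8.4]{tg}, also proved in \cite{maddux}: \emph{a relation algebra is representable if it has elements $p,q$ such that $p\conv\comp p$ and $q\conv\comp q$ are below the identity and $p\conv\comp q=1$.} As $\mathfrak R$ is simple, we obtain an embedding $h$ of $\mathfrak R$ in the algebra of all binary relations on a set $M$. Let $\M$ be the structure on $M$ with all the relations $h(r)$, including ${\ep}=h(e)$. A unary relation $a$ is identified with $(u,v)\mapsto a(u)$, and we regard $h(a)$ as a subset of $M$.

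Put $p_1=p$ and $p_{i+1}=q\comp p_i$, and define
\[K_k(u)=\bigwedge_{i\le k}\exists v\,p_i(u,v),\qquad E_J=\prod_{j\in J}(p_j\comp p_j\conv).\]
The partial functions $h(p_1),\dots,h(p_k)$ give a surjection $\tau_k:h(K_k)\to M^k$. We call $t$ a \emph{code} of $\tau_k(t)$. The relation $E_J$ says that two codes agree in the coordinates $J$.

\begin{lemma}\label{lem:def}
If $P\subseteq M^k$ is definable in $\M$ without parameters, then $\tau_k^{-1}(P)=h(a)$ for a unary relation $a$. For $k=1$, the set $P$ itself also has this form.
\end{lemma}
\begin{proof}
Let the defining formula use the variables $x_1,\dots,x_l$, where $l\ge k$. We describe, by induction, the codes of the $l$-tuples satisfying each subformula. For $r(x_i,x_j)$ use $K_l(u)\land(p_i\comp r\comp p_j\conv)(u,u)$. For connectives use Boolean operations below $K_l$. For $\exists x_i$ pass from $a$ to
\[K_l(u)\land\exists v(E_J(u,v)\land a(v)),\qquad J=\{1,\dots,l\}\setminus\{i\}.\]
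At the end, apply the same expression with $K_k$ and $J=\{1,\dots,k\}$. These are all relation algebra terms, so $h$ preserves them. For the last assertion, take the image under $p_1$.
\qed\end{proof}

\subsection{Two spare variables}
So far only binary relations have been represented. To represent the wff variables we use one spare variable to hold a code, and a second in the following lemma.

\begin{lemma}[Removing a determined variable]\label{lem:remove}
Let $w,v\in I$ be different, and suppose $v\fresh f$, $w\fresh f'$ and $ff'=fd_{wv}$. If $v\fresh b$, there is $b'$ with $fb'=fb$ such that $w$, $v$, and every variable fresh for both $b$ and $f'$, are fresh for $b'$.
\end{lemma}
\begin{proof}
Take $b'=\exists_v(f'\cdot\exists_w(d_{wv}b))$. The freshness assertions are immediate, and by Lemma~\ref{lem:ca}(4),
$fb'=\exists_v(fd_{wv}\cdot\exists_w(d_{wv}b))=\exists_v(fd_{wv}b)=fb$.
\qed\end{proof}

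For $W\subseteq I$, let $\B_W$ consist of the elements for which all of $I\setminus W$ is fresh, and let $\exists_W$ be the composite of the $\exists_w$ with $w\in W$.

\begin{lemma}[Representation]\label{lem:rep}
Let $\emptyset\ne W\subseteq I$ and $|I\setminus W|\ge2$. There is a Boolean embedding $\rho$ of $\B_W$ into the subsets of $M^W$ definable in $\M$. It takes $\exists_w$ to existential quantification over $w$, and $r(w,w')$ to $\{s\mid(s(w),s(w'))\in h(r)\}$, for $w,w'\in W$ and $r\in\mathfrak R$.
\end{lemma}
\begin{proof}
Write $W=\{w_1,\dots,w_k\}$ and choose different $u,v\in I\setminus W$. Put $T_u=\prod_ip_i(u,w_i)$, and define $T_v$ likewise. Then $\exists_WT_u=K_k(u)$. Also $\exists_uT_u=1$, by induction on $k$ with the roles of $u,v$ alternating. Indeed, $\exists_u(p(u,w_1)q(u,v))=1$ gives $\prod_{i\ge2}p_{i-1}(v,w_i)\le\exists_uT_u$, and we apply $\exists_v$.

Let $a\in\B_W$. Apply Lemma~\ref{lem:remove} to $w_1,\dots,w_k$ in turn, with $f=p_i(u,w_i)$ and $f'=p_i(u,v)$. The result agrees with $a$ below $T_u$, and all variables except $u$ are fresh for it. So there is a unary relation $a^*\le K_k$ with
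\begin{equation}\label{eq:code}
T_u\,a=T_u\,a^*(u),\qquad T_v\,a=T_v\,a^*(v).
\end{equation}
The second equation follows from the first on multiplying by $d_{uv}$ and applying $\exists_u$. From \eqref{eq:code} we get
\[a^*(u)=\exists_W(T_u\,a),\qquad a=\exists_v(T_v\,a^*(v)),\]
and it follows that $a\mapsto a^*$ is a Boolean embedding into the unary relations below $K_k$.

By \eqref{eq:code}, $T_uT_v\,a^*(u)=T_uT_v\,a^*(v)$. Applying $\exists_W$ gives
\[E_{\{1,\dots,k\}}(u,v)\,a^*(u)=E_{\{1,\dots,k\}}(u,v)\,a^*(v).\]
Hence two codes of the same tuple are both in $h(a^*)$ or both outside it. Therefore $\rho(a)=\tau_k[h(a^*)]$ defines a Boolean embedding, and its values are definable.

For $J=\{1,\dots,k\}\setminus\{i\}$ we compute
\[(\exists_{w_i}a)^*(u)=\exists_v\bigl(a^*(v)\cdot\exists_W(T_u\cdot\exists_{w_i}T_v)\bigr)=K_k(u)\cdot\exists_v\bigl(E_J(u,v)\,a^*(v)\bigr),\]
so $\rho$ preserves $\exists_{w_i}$. Finally, since $p_i$ and $p_j$ are functional,
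\[T_u\cdot r(w_i,w_j)=T_u\cdot(p_i\comp r\comp p_j\conv)(u,u),\]
which gives the stated value of $\rho(r(w_i,w_j))$.
\qed\end{proof}

\begin{lemma}\label{lem:zfc}
$\M$ is a \zfc{} structure.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rep} to a five-element subset of $C$. It shows that a formula built from unary and binary relations, with at most five variables and with value $1$, is true in $\M$. This covers \ax{ext}, \ax{pow}, \ax{un}, \ax{reg} and \ax{inf}. It also covers \ax{ac}, which is narrow, and in which the bound variables $v,u$ can be renamed $x,z$.

For replacement, consider a condition on $w,z$ definable in $\M$ with parameters. Code the parameters by a single parameter $t$. By Lemma~\ref{lem:def}, the condition then takes the form
\[\exists y\bigl(p_1(y,w)\land p_2(y,z)\land p_3(y,t)\land a(y)\bigr).\]
Its value in $\B$ is $[\theta]$ for some $\theta$. So the instance of \ax{rep} for this condition has value $1$, and it uses only $w,x,y,z,t$.
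\qed\end{proof}

\begin{theorem}\label{thm:upper}
Let $S$ be a statement of the core containing a set variable. If $S$ is valid, and in particular if $S$ is a theorem, then it has a proof with at most $\max(2,7-m(S))$ dummy variables.
\end{theorem}
\begin{proof}
Take $Z$ of this size. Then (a) and (b) hold. Assuming (c), we show that $S$ is not valid. Apply Lemma~\ref{lem:rep} with $W=I\cap X$, so that $I\setminus W=Z$. Use the model given by $\M$, with object variables $V\supseteq W$. Let $\mu(x)\in W$ be the representative of $x\in X$. For a wff variable $\vph$ of $S$ we have $[\vph]\in\B_W$ by \ax{17}, and we let $\mu(\vph)$ hold at $f$ iff $f|_W\in\rho([\vph])$.

This valuation respects $D$. Adjacent variables have different representatives by Lemma~\ref{lem:ca}(2). If $\{x,\vph\}\in D$, then $\mu(x)\fresh[\vph]$ by \ax{17} and Lemma~\ref{lem:ca}(1), so $\mu(\vph)$ does not depend on $\mu(x)$. By induction, each formula $\theta$ in the variables of $S$ is interpreted by $\rho([\theta])$. The hypotheses thus hold, and $A$ does not, since $[A]\ne1$ and $\rho$ is injective.
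\qed\end{proof}

\section{Examples attaining the bound}\label{sec:ex}
Assume that \zfc{} is consistent. Let $G$ be any graph on set variables $x_1,\dots,x_n$, where $n\ge3$, and let $m$ be the size of its largest clique. Our examples have no hypotheses, and their only distinctness conditions are the edges of $G$. Put
\[\Delta=\bigwedge_{i<j}\lnot\forall x_i\,x_i=x_j.\]
In the models of Section~\ref{sec:models}, $\Delta$ is true if the $\mu(x_i)$ are all different, and false otherwise.

\subsection{The axiom of choice}\label{sec:choice}
In the presence of the pairing axiom, every sentence of set theory is equivalent to one with three variables \cite[Sects.~4.4, 4.6]{tg}. Let $\gamma$ be such a version of the axiom of choice, written in $x_1,x_2,x_3$.

\begin{lemma}\label{lem:ac}
The statement $\ang{G,\emptyset,\Delta\to\gamma}$ is a theorem with $\delta\ge7-m$.
\end{lemma}
\begin{proof}
It is valid, hence a theorem by Theorem~\ref{thm:upper}. A proof with fewer than $7-m$ dummy set variables contains no clique of size seven, and so no instance of \ax{ac}. But a model of \textsf{ZF} in which choice fails gives a model of all the other axioms, and the statement fails there.
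\qed\end{proof}

\subsection{The pigeonhole principle}\label{sec:pigeon}
Let $\psi,\vph_1,\vph_2$ be wff variables. Abbreviate $\forall x_2\forall x_3\psi$ by $\psi_1$, and $\forall x_1(x_1=x_j\to\psi_1)$ by $\psi_j$ for $j=2,3$. Let $\Pi$ be the negation of
\begin{gather*}
\Delta\land\forall x_1\forall x_2\forall x_3(\psi_1\land\psi_2\land\psi_3\to x_1=x_2\lor x_1=x_3\lor x_2=x_3)\\
{}\land\exists x_1(\psi_1\land\vph_1)\land\exists x_1(\psi_1\land\lnot\vph_1\land\vph_2)\land\exists x_1(\psi_1\land\lnot\vph_1\land\lnot\vph_2).
\end{gather*}
Thus $\Pi$ says that two objects cannot exhibit three colors. It is valid, so $\ang{G,\emptyset,\Pi}$ is a theorem.

\begin{lemma}[Cohen's pairs]\label{lem:cohen}
There are a model $\ang{M,\ep}$ of \zfc, disjoint two-element sets $U_1,\dots,U_n\subseteq M$, and automorphisms $\sigma_1,\dots,\sigma_n$, such that $\sigma_i$ exchanges the members of $U_i$ and fixes the other $U_j$ pointwise.
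\end{lemma}
\begin{proof}
Add Cohen reals $g_{ij}$ for $1\le i\le n$ and $j<2$, and let $a_{ij}$ be the set of finite modifications of $g_{ij}$. These $2n$ sets are different. Flipping finitely many bits preserves the $a_{ij}$ and can make any two conditions compatible. So the empty condition decides every statement about the $a_{ij}$. Exchanging the coordinates $(i,0)$ and $(i,1)$ is an automorphism of the forcing, so exchanging $a_{i0}$ and $a_{i1}$ does not change the type of the tuple $(a_{ij})$. In a sufficiently homogeneous elementary extension, each exchange extends to an automorphism. Take $U_i=\{a_{i0},a_{i1}\}$.
\qed\end{proof}

\begin{theorem}\label{thm:two}
If \zfc{} is consistent, $\ang{G,\emptyset,\Pi}$ has no proof with at most one dummy set variable.
\end{theorem}
\begin{proof}
Let $Y=\{x_1,\dots,x_n,z\}$ and $R=U_1\times\dots\times U_n$. A subset of $M$ \emph{supports} a tuple of $R$ if it contains all its entries. A \emph{state} is a pair $(s,\chi)$, where $s:Y\to M$ and $\chi$ gives a color in $\{0,1,2\}$ to each tuple supported by the range of $s$. Write $(s,\chi)\sim_x(s',\chi')$ if $s,s'$ agree off $x$ and $\chi,\chi'$ agree on the tuples supported by $s[Y\setminus\{x\}]$. This is an equivalence relation.

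We evaluate formulas at states. The atomic formulas $x=y$ and $x\in y$ are read from $s$, and $\forall x$ ranges over the $\sim_x$-class. The variable $\psi$ is true iff $s(x_1)\in U_1$. The variable $\vph_j$ is true iff $(s(x_1),\dots,s(x_n))$ is in $R$ and has color $j$. All other wff variables are false. The automorphisms $\sigma_i$ act on states and preserve truth. We need three observations.

\emph{(A) Let $x\ne y$, and let $\alpha=(s,\chi)$ and $\beta=(s',\chi')$ be states with $s=s'$ off $\{x,y\}$. There is a state $\gamma$ with $\alpha\sim_x\gamma\sim_y\beta$, except possibly when $s(y)=s'(x)$ and $s[Y\setminus\{x\}]$ supports a tuple.}

The assignment of $\gamma$ must be $s[x\to s'(x)]$. Its coloring is prescribed on the tuples supported by $s[Y\setminus\{x\}]$ and by $s'[Y\setminus\{y\}]$, so a conflict requires a tuple supported by both. Each set has at most $n$ elements, so each must then be exactly the set of entries of that tuple. The common values off $\{x,y\}$ account for $n-1$ entries, and the remaining entry is $s(y)=s'(x)$.

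\emph{(B) For $x\ne y$, the formula $\exists x\exists y\,\theta$ holds at $(s,\chi)$ iff $\theta$ holds at some state $\beta$ whose assignment agrees with $s$ off $\{x,y\}$.}

The forward direction is clear, and (A) gives the converse outside its exceptional case. In that case $s(y)=s'(x)$ belongs to some $U_i$, and the values off $\{x,y\}$ belong to the other $U_j$. Replace $\beta$ by $\sigma_i\beta$. This preserves $\theta$ and the common values but changes $s'(x)$, so (A) now applies.

\emph{(C) For each $\theta$, the set of $s$ such that $\theta$ holds at some $(s,\chi)$ is definable in $\ang{M,\ep}$ with parameters.}

Describe a coloring by recording, for each $\bar y\in Y^n$, either the color of $s(\bar y)$ or the fact that $s(\bar y)\notin R$. There are finitely many possible records. For fixed records, being a state and being $\sim_x$-related are definable conditions on assignments. By induction on $\theta$, truth at a state with a given record is therefore definable. Take the union over all records.

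We now check that every line of a proof using only the set variables $Y$ is true at all states.
\begin{itemize}
\item The propositional axioms, \ax{mp}, \ax{gen}, \ax5 and \ax6 are sound because each $\sim_x$ is an equivalence relation. Axiom \ax7 follows from (B).
\item Every value of $x$ occurs in every $\sim_x$-class. So a formula without wff variables has its ordinary truth value in $M$. This verifies all axioms without wff variables.
\item \ax{11}: This is trivial if $x,y$ are the same variable. Otherwise, if $s(x)=s(y)$, then $s[Y\setminus\{x\}]$ is the whole range of $s$. Hence $(s,\chi)$ is the only state in its $\sim_x$-class satisfying $x=y$.
\item \ax{17}: In a permitted instance $\theta\to\forall x\theta$, the variable $x$ does not occur in $\theta$, and $\psi,\vph_1,\vph_2$ can occur only if $x$ is $z$. So the atomic subformulas are $\sim_x$-invariant. By induction, using \ax7, so is $\theta$.
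\item \ax{rep}: Write an instance as
\[\forall w\exists y\forall v(\forall y\theta\to v=y)\to\exists y\forall v(v\in y\leftrightarrow\exists w(w\in x\land\forall y\theta)),\]
and assume its antecedent at $(s,\chi)$. Let $F(a,b)$ mean that $\forall y\theta$ holds at some state whose assignment agrees with $s[w\to a][v\to b]$ off $y$. By (C), $F$ is definable.

We claim that $F$ is a partial function. Given $a$, the antecedent provides a state $\alpha$, with assignment $s[w\to a][y\to c]$, that satisfies $\forall v(\forall y\theta\to v=y)$. Suppose $\beta$ witnesses $F(a,b)$ with $b\ne c$. Then (A) gives $\alpha\sim_v\gamma\sim_y\beta$. At $\gamma$ the formula $\forall y\theta$ is true and $v=y$ is false, a contradiction.

The formula $\exists w(w\in x\land\forall y\theta)$ is equivalent to $\exists w\exists y(w\in x\land\forall y\theta)$. By (B), at any state with assignment $s[y\to c][v\to b]$, it holds iff $F(a,b)$ for some $a\ep s(x)$. Replacement in $M$ gives a set of all such $b$, and this set witnesses the consequent.
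\end{itemize}

Finally, take a state with $s(x_i)\in U_i$ for each $i$ and $s(z)=s(x_2)$. The first two conjuncts in the formula negated by $\Pi$ are true, since $M$ is infinite and $|U_1|=2$. The set $s[Y\setminus\{x_1\}]$ supports no tuple, so the three states with assignment $s$ are $\sim_{x_1}$-equivalent. They witness the last three conjuncts. Hence $\Pi$ is false at this state.
\qed\end{proof}

\begin{corollary}\label{cor:exact}
Assume \zfc{} is consistent. Let $G$ be a graph on at least three set variables, with largest clique of size $m$. The maximum of $\delta(S)$ over the theorems $S$ of the core with graph $G$ is exactly $\max(2,7-m)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper}, Lemma~\ref{lem:ac} and Theorem~\ref{thm:two}.
\qed\end{proof}

\section{Applications to extensions of the core}\label{sec:app}
\subsection{A definable well-ordering}\label{sec:hod}
Add to the core a sentence in three pairwise distinct variables that is equivalent over \zfc{} to \hod. This axiom contains no wff variable. Nevertheless it saves a dummy variable in proofs of schemes, including the logical truth $\Pi$ when $G$ is complete and $n\ge6$.

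\begin{theorem}\label{thm:hod}
In the core extended by \hod, every theorem with $n\ge6$ set variables, all pairwise distinct, has a proof with at most one dummy variable. If \zfc{} is consistent, then for each such $n$ one is sometimes needed.
\end{theorem}
\begin{proof}
Suppose $S$ has no proof with $Z=\{z\}$. Conditions (a)--(c) hold, and the lemmas of Section~\ref{sec:upper} apply unchanged, with $I=X\cup\{z\}$. As in Lemma~\ref{lem:zfc}, $\M$ also satisfies the new axiom. We cannot apply Lemma~\ref{lem:rep} to $W=X$, so we represent $\B_X$ in another way.

Since $\M$ satisfies separation in its full language, each nonempty definable class has a least member in the canonical well-ordering of \textsf{HOD}. So the elements definable in $\M$ without parameters form an elementary substructure $\mathbf N$, with universe $N$. By Lemma~\ref{lem:def}, each $c\in N$ has a unary relation $\nu_c$ with $h(\nu_c)=\{c\}$. Every nonzero unary relation lies above some $\nu_c$.

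For $s\in N^X$ put $b_s=\prod_{x\in X}\nu_{s(x)}(x)$, so that $\exists_Xb_s=1$. Given $a\in\B_X$, apply Lemma~\ref{lem:remove} to each $x\in X$, with $v=z$, $f=\nu_{s(x)}(x)$ and $f'=\nu_{s(x)}(z)$. It shows that below $b_s$ the element $a$ agrees with an element for which all variables are fresh, that is, with $0$ or $1$. Thus $b_s$ is an atom of $\B_X$.

Every nonzero $a\in\B_X$ lies above some $b_s$. Indeed, $\exists_{X\setminus\{x\}}a$ lies above some $\nu_c(x)$, so $a\cdot\nu_c(x)\ne0$, and we repeat this for each $x\in X$. Therefore
\[\rho(a)=\{s\in N^X\mid b_s\le a\}\]
is a Boolean embedding. It has the correct values on $d_{xy}$ and $e_{xy}$, because $h$ is an embedding. It preserves $\exists_x$, since $b_s\le\exists_xa$ iff $a\cdot\exists_xb_s\ne0$, and $b_{s'}\le\exists_xb_s$ iff $s'$ agrees with $s$ off $x$.

To see that $\rho(a)$ is definable in $\mathbf N$, enumerate $X$ as $x_1,\dots,x_n$. Put $T_z=\prod_ip_i(z,x_i)$, and let $a^*$ be the unary relation with $a^*(z)=\exists_X(T_z\,a)$. Each $s\in N^X$ has a code $t\in N$. For any such code, $\nu_t(z)T_z=\nu_t(z)b_s$, so
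\[\nu_t(z)\,a^*(z)=\nu_t(z)\cdot\exists_X(b_s\,a).\]
Thus $t\in h(a^*)$ iff $s\in\rho(a)$, which proves definability. The proof of Theorem~\ref{thm:upper} now refutes $S$ in the model given by $\mathbf N$. So $S$ is not a theorem of the extended system.

For the last assertion, use the notation of Section~\ref{sec:ex} with $G$ complete. The negation of
\[\Delta\land\forall x_1\forall x_2(\psi_1\land\psi_2\to x_1=x_2)\land\exists x_1(\psi_1\land\vph_1)\land\exists x_1(\psi_1\land\lnot\vph_1)\]
is valid, hence a theorem. Take a model $M$ of \zfc{} and \hod. As states use the assignments $\{x_1,\dots,x_n\}\to M$, with one injective assignment $s_0$ duplicated. Let $\sim_x$ be agreement off $x$. Make $\psi$ true iff $s(x_1)=s_0(x_1)$, make $\vph_1$ true at just one copy of $s_0$, and make other wff variables false.

The truth of any formula $\forall y\theta$ is a condition on the assignment alone, definable with parameters, which verifies \ax{rep}. Axiom \ax{11} holds because no noninjective assignment is duplicated. Without dummy set variables, \ax{17} applies only to formulas omitting $\psi$ and $\vph_1$. The other axioms are immediate. But the displayed conjunction is true at $s_0$, so its negation needs a dummy set variable.
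\qed\end{proof}

\subsection{Classes}\label{sec:classes}
The full system of \cite[Sect.~3.3]{carneiro} also has class terms, namely class variables, set variables and abstractions $\{x\mid\vph\}$. Any class terms may be arguments of $=$ and $\in$. There are three more axioms:
\begin{itemize}
\item \texttt{df-clab}: $x\in\{y\mid\vph\}\leftrightarrow((y=x\to\vph)\land\exists y(y=x\land\vph))$
\item \texttt{df-cleq}: $A=B\leftrightarrow\forall x(x\in A\leftrightarrow x\in B)$, with \ax{ext} as a hypothesis
\item \texttt{df-clel}: $A\in B\leftrightarrow\exists x(x=A\land x\in B)$
\end{itemize}
In the last two, $x$ is distinct from $A$ and $B$. The models of Section~\ref{sec:models} extend to this system as in \cite[Theorem~4]{carneiro}, with class variables ranging over definable families of subsets of $M$.

\begin{corollary}
Every theorem $S$ of the system with classes satisfies
\[\delta(S)\le\max(4,7-m(S)).\]
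So seven dummy variables always suffice, and six suffice if $S$ contains a set variable. If \zfc{} is consistent, six cannot be lowered.
\end{corollary}
\begin{proof}
Take new set variables $u,v$, and a new wff variable $\vph_A$ for each class variable $A$ of $S$. Translate class terms $A$ to core formulas $A^u$, and formulas $\theta$ to core formulas $\theta'$, as follows. For a class variable put $A^u=\vph_A$, and otherwise use
\begin{align*}
x^u&:\quad u\in x,\\
\{x\mid\theta\}^u&:\quad(x=u\to\theta')\land\exists x(x=u\land\theta'),\\
(A=B)'&:\quad\forall u(A^u\leftrightarrow B^u),\\
(A\in B)'&:\quad\exists u\bigl(\exists v(v=u\land\forall u(u\in v\leftrightarrow A^u))\land B^u\bigr).
\end{align*}
The translation fixes wff variables and commutes with $\lnot$, $\to$ and $\forall x$. Let $\sigma$ substitute $u\in A$ for each $\vph_A$.

For terms and formulas in the variables of $S$, the equivalences $u\in A\leftrightarrow\sigma(A^u)$ and $\theta\leftrightarrow\sigma(\theta')$ are provable with $u,v$ and one further dummy variable $w$. This follows by induction from the three class axioms. The only extra step occurs for $A\in B$. There, \texttt{df-cleq} with bound variable $w$, together with \ax{14}, gives $v=u\to(v=A\leftrightarrow u=A)$. So $u=A\leftrightarrow\exists v(v=u\land v=A)$ by \ax9 and \ax{17}, and we expand $v=A$ using the bound variable $u$.

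Let $S'$ be the translation of $S$, with $u=u\land v=v$ conjoined to its conclusion. Keep the distinctness conditions of $S$ that involve a set variable, with $\vph_A$ in place of $A$. Make $v$ distinct from all other variables, and $u$ distinct from all others except the $\vph_A$. Then $m(S')=m(S)+2$.

The statement $S'$ is valid. Given a valuation $\mu$ respecting its conditions, define
\[\mu(A)(f)=\{c\in M\mid\mu(\vph_A)(f[\mu(u)\to c])\}.\]
This respects the conditions of $S$, makes $\mu(u)$ and $\mu(v)$ fresh for $\mu(A)$, and gives $u\in A$ the value $\mu(\vph_A)$. By soundness, each $\theta$ has the same value as $\theta'$, and $S$ holds. Hence $S'$ holds.

By Theorem~\ref{thm:upper}, $S'$ has a proof with $\max(2,5-m(S))$ dummy variables. Apply $\sigma$ to that proof. All the distinctness conditions used remain satisfied, because each involves a set variable and none pairs $u$ with a $\vph_A$. The equivalences above, with $w$ taken from the same dummy variables, turn the result into a proof of $S$. Counting $u$ and $v$ gives the bound. Finally, the proof of Lemma~\ref{lem:ac} applies equally to the system with classes, and for $m=1$ it gives a theorem that needs six.
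\qed\end{proof}

\end{document}
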